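# ON PSEUDO-CONVEX POLYNOMIALS OF NONNEGATIVE VARIABLES AND THEIR POWERS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Martos [16, 17] and Cottle and Ferland [7, 8] showed that a single bordered matrix decides whether a nonconvex quadratic function with a nonzero linear part is pseudo-convex on the nonnegative orthant. In this paper we extend their test to every degree and prove the following converse, by which the extended test is complete for the stably pseudo-convex polynomials of a fixed sign.

> Let $f$ be a polynomial of degree $d\ge2$ in $n\ge2$ variables, in which every monomial of degree at most $d$ has a positive coefficient. Then $-f$ and all nearby polynomials of degree $d$ are pseudo-convex on the nonnegative orthant if and only if, for some $N$, finitely many explicit bordered matrices formed from the coefficients of $f^N$ are all nonsingular and positive subdefinite.

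For $d=2$ and $N=1$ there is one matrix, that of Cottle and Ferland. In general, every $N\ge C/\delta$ will do. Here $\delta$ measures the least curvature of the level surfaces, including at infinity, and $C$ depends on $n$, $d$ and the ratio of the extreme coefficients. The order $1/\delta$ is best possible. In the borderline case $\delta=0$ it can happen that no power passes the test, but a slightly relaxed test characterizes pseudo-convexity exactly. Merely quasi-convex quadratic functions automatically have nonpositive coefficients, apart from the constant term. In higher degree the sign condition is a real restriction.

The same analysis shows that all high powers of a strictly log-concave form with positive coefficients are Lorentzian. Consequently, the log-concave forms with nonnegative coefficients are exactly the limits of forms having a strictly Lorentzian power.

Section 2 contains the definitions, and section 3 summarizes earlier results. The sufficiency of the test is proved in section 4. Section 5 estimates the coefficients of high powers, and section 6 deduces the converse. Forms are treated in section 7, and the example showing sharpness is given in section 8.

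## 2. Basic definitions

A function $\phi$ on a convex set is *quasi-convex* if its sublevel sets are convex. A differentiable $\phi$ is *pseudo-convex* if
$$\nabla\phi(x)(y-x)\ge0\quad\text{implies}\quad\phi(y)\ge\phi(x).$$
For a symmetric matrix $A$ we write $A[u]=u^{\mathrm T}Au$. The matrix is *positive subdefinite* if $A[u]<0$ implies that $Au$ is nonnegative or nonpositive. It is *merely* so if it is not also positive semi-definite.

A polynomial of degree $m$ has *positive coefficients* if every monomial of degree at most $m$ occurs with a positive coefficient. For a form, only the monomials of degree $m$ are meant.

Let $P$ be a polynomial on $E^n$ of degree $m$ with positive coefficients. For a multi-index $\beta$ with $|\beta|=k$, put $h=\partial^\beta P$ and
$$B_\beta(P;x)=\begin{bmatrix}\nabla^2h(x)&\nabla h(x)^{\mathrm T}\\[2pt] \nabla h(x)&\dfrac{k}{k+1}\,h(x)\end{bmatrix},\qquad B_\beta(P)=B_\beta(P;0).\tag{1}$$
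The border row and column carry the index $0$. The entries of $B_\beta(P)$ are explicit multiples of coefficients of $P$.

We say that $P$ *passes the test* if $B_\beta(P)$ has exactly one positive eigenvalue whenever $|\beta|\le m-2$. It passes *nondegenerately* if these matrices are also nonsingular.

From now on $f$ has degree $d\ge2$ and positive coefficients, and $\phi=-f$. Except in sections 5 and 7 we assume $n\ge2$. Define
$$F(X)=X_0^d\,f(X_1/X_0,\dots,X_n/X_0),\qquad \Psi=\log F,$$
and let $\Delta=\{X\in E^{n+1}_+\mid\sum X_i=1\}$. At a point $X\in\Delta$ let $g$ and $H$ denote the gradient and Hessian of $\Psi$. Euler's identity gives
$$g\cdot X=d,\qquad HX=-g.\tag{2}$$
The *margin* of $f$ is
$$\delta(f)=\min\{-H[v]\mid X\in\Delta,\ |v|=1,\ v_0=0,\ g\cdot v=0\}.$$
The points with $X_0=0$ represent the orthant at infinity. Since every $g_i$ is positive, $\delta$ is continuous in the coefficients of $f$.

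Let $\kappa$ bound the ratio of the largest to the smallest coefficient of $f$. Scaling $f$ affects neither the test nor the margin, so in estimates we take the coefficients in $[1,\kappa]$. The positive constants $c$ and $C$, and those implied by $O(\cdot)$, depend only on $n,d,\kappa$ unless we say otherwise. In particular $c\le g_i\le C$ and $\|H\|\le C$ on $\Delta$.

## 3. Known criteria

We use the following results.

**Theorem** [16]. A symmetric matrix is merely positive subdefinite if and only if it is nonpositive and has exactly one negative eigenvalue. (3)

Thus $P$ passes the test precisely when all the matrices $-B_\beta(P)$ are merely positive subdefinite. If $\phi(x)=\frac12x^{\mathrm T}Dx+c^{\mathrm T}x+\text{const}$, the only such matrix for $P=f$ is $\begin{bmatrix}D&c\\c^{\mathrm T}&0\end{bmatrix}$, and the test is necessary as well as sufficient [7, 8].

**Theorem** [9, 10]. A $C^2$ function without stationary points on an open convex set is quasi-convex if and only if, at each point, its Hessian is positive semi-definite on the hyperplane orthogonal to its gradient. (4)

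**Theorem** [3], [7, Theorem 2]. A quasi-convex $C^2$ function on $E^n_+$ is pseudo-convex at each point where its gradient is nonzero. (5)

When $X_0>0$, $v_0=0$ and $g\cdot v=0$, the number $H[v]$ is a positive multiple of the second derivative of $f$ in the direction $v$ at the corresponding point. Pseudo-convex functions are quasi-convex [15]. So (4), (5) and continuity give, on $E^n_+$,
$$\phi\text{ is quasi-convex}\iff\phi\text{ is pseudo-convex}\iff\delta(f)\ge0.\tag{6}$$

A form of degree $m$ with positive coefficients is *strictly Lorentzian* if each of its partial derivatives of order $m-2$ has a nonsingular Hessian with exactly one positive eigenvalue.

**Theorem** [4, Theorem 2.30]; see also [2]. Strictly Lorentzian forms are log-concave on the open orthant. (7)

The Lorentzian forms, which are the limits of these, provide the closest earlier finite test in higher degree. For non-homogeneous log-concave polynomials see [5, 13]. These theories concern log-concavity of a polynomial together with all its derivatives, which is much stronger than pseudo-convexity of its negative. Log-concavity alone is coNP-hard to recognize in fixed degree [6], and deciding pseudo-convexity of quartics on $E^n$ is NP-hard [1]. General certificates for polynomial matrix inequalities [20] can be applied to (4), but they involve auxiliary multipliers. The matrices (1) involve only the coefficients of a power of $f$.

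High powers are known to improve coefficients in other ways. Odlyzko and Richmond [19] proved eventual log-concavity of the coefficient sequence in one variable, and De Angelis [11] and Tan and To [21] studied eventual positivity. Section 5 uses the saddle-point method familiar from this literature.

## 4. Sufficiency of the test

The next lemma carries the test from the origin to the whole orthant. Its proof is a matrix maximum principle of the kind used by Hamilton [14].

**Lemma 1.** Let $P$ have degree $m$ and positive coefficients, and suppose it passes the test. Then for $|\beta|\le m-2$ and $x\in E^n_+$, the matrix $B_\beta(P;x)$ has exactly one positive eigenvalue. The number of its negative eigenvalues is nondecreasing in each coordinate of $x$.

*Proof.* We show by downward induction on $k=|\beta|$ that there is at most one positive eigenvalue. For $k=m-1$ this is clear, because the block $\nabla^2h$ vanishes.

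Let $k\le m-2$, $\lambda=k/(k+1)$ and $B=B_\beta(P;x)$. Subscripts on $h$ denote derivatives. For $u=(v,u_0)$ we have
$$B[u]=h_{vv}+2u_0h_v+\lambda u_0^2h,\qquad (Bu)_i=h_{iv}+u_0h_i\quad(1\le i\le n).$$
The corner entry of $B_{\beta+e_i}(P;x)$ is $h_i/(2-\lambda)>0$. By the induction hypothesis its Schur complement is negative semi-definite, that is,
$$S_i[v]:=(2-\lambda)h_{iv}^2/h_i-h_{ivv}\ge0 .$$
Direct multiplication verifies the identity
$$\partial_iB[u]=h_{ivv}+2u_0h_{iv}+\lambda u_0^2h_i=-S_i[v]+(Bu)_i\,\frac{(2-\lambda)h_{iv}+\lambda u_0h_i}{h_i}.$$
The last fraction is linear in $u$. Hence along any ray $x+ty$ with $x,y\in E^n_+$,
$$B'=-S+BA+A^{\mathrm T}B,$$
where $S(t)$ is positive semi-definite and $A(t)$ is continuous. Let $T$ be the invertible solution of $T'=-AT$, $T(0)=I$. Then
$$(T^{\mathrm T}BT)'=-T^{\mathrm T}ST$$
is negative semi-definite. By the law of inertia, $B$ can neither gain positive eigenvalues nor lose negative ones along the ray. Starting at the origin completes the induction. There is at least one positive eigenvalue, since $h_{11}>0$.

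**Theorem 1.** Let $f$ have positive coefficients. If some power $f^N$ passes the test, then $\phi=-f$ is pseudo-convex on $E^n_+$. Moreover, the restriction of $\nabla^2f$ to the hyperplane orthogonal to $\nabla f$ has constant rank on the open orthant.

*Proof.* Put $P=f^N$. The matrix $B_0(P;x)$ is the bordered Hessian of $P$. It has one more eigenvalue of each sign than the restriction of $\nabla^2P$ to $\nabla P^\perp$. That restriction is $Nf^{N-1}$ times the corresponding one for $f$. By Lemma 1 it is negative semi-definite, and (4) and (6) give pseudo-convexity.

By Lemma 1, the rank is nondecreasing in each coordinate. It takes its largest value on a dense set, because the minors of $B_0(P;x)$ are polynomials. Every positive point dominates a point of that set, so the rank is constant.

The rank statement has a precedent for Lorentzian forms in [18].

## 5. The coefficients of high powers

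Here $F$ may be any form of degree $d\ge2$ in $n+1\ge2$ variables with coefficients in $[1,\kappa]$. Fix a multi-index $\alpha=(\alpha_0,\dots,\alpha_n)$ with $|\alpha|=Nd-2$. We estimate the Hessian of the quadratic form $\partial^\alpha F^N$. The estimate must be uniform in $\alpha$, even when some components of $\alpha$ are small or zero.

The map $X\mapsto(X_ig_i/d)_i$ is a homeomorphism of $\Delta$ that preserves each face; this is the moment map theorem [12, section 4.2], applied face by face. Let $\alpha_j$ be a largest component of $\alpha$, and define the *saddle point* $X\in\Delta$ by
$$NX_ig_i=\alpha_i\quad(i\ne j),\qquad NX_jg_j=\alpha_j+2.\tag{8}$$
Then $X_j\ge c$, and $c\alpha_i/N\le X_i\le C\alpha_i/N$ for $i\ne j$. Let $R$ be the diagonal matrix with $R_{ii}=(X_i/g_i)^{1/2}$ for $i\neq j$ and $R_{jj}=0$.

For angles $\theta_i\in[-\pi,\pi]$, with $\theta_j=0$, put
$$z_i=X_ie^{\mathrm i\theta_i},\qquad \zeta=z-X,\qquad W(\theta)=\big(F(z)/F(X)\big)^Ne^{-\mathrm i\alpha\cdot\theta}.$$
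Integrals are taken over the $n$ free angles. The integral $\int W$ is a positive multiple of a coefficient of $F^N$.

**Lemma 2.** For $N\ge C$:

(a) $|F(z)|\le F(X)\exp\big(-c\sum_iX_i\theta_i^2\big)$;

(b) $I+RHR-cI$ is positive semi-definite;

(c) $\int W\ge c\prod_{i\ne j}(1+\alpha_i)^{-1/2}$.

*Proof.* Write $F=\sum a_\gamma z^\gamma$. Then
$$F(X)^2-|F(z)|^2=\sum_{\gamma,\gamma'}a_\gamma a_{\gamma'}X^{\gamma+\gamma'}\big(1-\cos((\gamma-\gamma')\cdot\theta)\big).$$
Keeping only the pairs of monomials $z_j^d$ and $z_j^{d-1}z_i$ gives (a).

With $\tau_i=(X_ig_i)^{1/2}\theta_i$, the quadratic term of $\log|F(z)/F(X)|$ at $\theta=0$ is $-\frac12(|\tau|^2+H[R\tau])$. Comparison with (a) gives (b) on the coordinates where $R_{ii}>0$. On the other coordinates $I+RHR$ is the identity.

Suppose (c) fails. Then there is a sequence with $N\to\infty$ along which $\prod_{i\neq j}(1+\alpha_i)^{1/2}\int W\to0$. We may assume that $F$ and $X$ converge, that $j$ is fixed, and that each $\alpha_i$ with $i\ne j$ either is constant or tends to infinity.

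For indices of the second kind substitute $\theta_i=\tau_i/\sqrt{\alpha_i}$; for the others set $\tau_i=0$. With the new variables fixed, $\sqrt N\zeta\to\mathrm iR\tau$. By Taylor's formula and (8),
$$W=\exp\Big(\sum_{i\ne j}\alpha_i(e^{\mathrm i\theta_i}-1-\mathrm i\theta_i)+\tfrac12H[\sqrt N\zeta]+O(N|\zeta|^3)\Big).$$
Hence $W$ converges pointwise to
$$e^{-\frac12(|\tau|^2+H[R\tau])}\prod_{\alpha_i\text{ constant}}e^{\alpha_i(e^{\mathrm i\theta_i}-1-\mathrm i\theta_i)}.$$
By (a), the convergence is dominated by $e^{-c|\tau|^2}$. The Gaussian factor has a positive integral. Each remaining factor has the integral $2\pi e^{-\alpha_i}\alpha_i^{\alpha_i}/\alpha_i!>0$, where $0^0=1$. This contradicts the choice of the sequence.

Put $\|w\|^2=\sum_{X_i>0}(g_i/X_i)w_i^2$. For $u\in g^\perp$ define
$$K[u]=\min\{H[u+w]+\|w\|^2\mid w_i=0\text{ whenever }X_i=0\}.\tag{9}$$
By (2), the expression in braces does not change when a multiple of $X$ is added to $w$. So we may take $w_j=0$, that is, $w=R\tau$. Lemma 2(b) shows that the minimum exists and that
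$$K[u]=H[u]-(I+RHR)^{-1}[RHu].\tag{10}$$

**Lemma 3.** For $N\ge C$, a positive multiple $Q$ of the Hessian of $\partial^\alpha F^N$ satisfies, for all $u\in g^\perp$ and all $i$,
$$Q[u]=K[u]+O(|u|^2/N),\qquad (Qu)_i=O(|u|),\qquad Q_{ii}=Ng_i^2+O(1).$$

*Proof.* Write $\langle h\rangle=\int Wh(z)\big/\int W$. We have
$$\partial_u\partial_vF^N=NF^N(N\Psi_u\Psi_v+\Psi_{uv}),$$
and this is a form of degree $|\alpha|$. Cauchy's formula for its coefficient of $z^\alpha$ allows us to take
$$u^{\mathrm T}Qv=\langle N\Psi_u\Psi_v+\Psi_{uv}\rangle.\tag{11}$$
This remains valid when some $X_i$ vanish, for then $\alpha_i=0$.

Call $h$ *admissible* if $F^2h$ is a polynomial whose degree and coefficients are $O(1)$. Subtracting a Taylor polynomial at $X$ of bounded degree preserves this property. If an admissible $h$ vanishes to order $p$ at $X$, then $|F^2h|\le C|\zeta|^p$. Moreover,
$$|\zeta_i|\le CN^{-1/2}\sqrt{\alpha_i}\,|\theta_i|,\qquad |F(z)/F(X)|^{N-2}\le e^{-c\sum\alpha_i\theta_i^2}.$$
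With Lemma 2(c) this gives
$$\langle h\rangle=O(N^{-p/2})\qquad(p\le4).\tag{12}$$

We improve the odd orders by integrating by parts. For $i\ne j$ and a polynomial $h$, the identity $\int\partial_{\theta_i}(Wh)=0$ reads
$$\langle(Nz_i\Psi_i(z)-\alpha_i)h\rangle+\langle z_i\partial_ih\rangle=0.$$
Put $L=I+R^2H$. By (8),
$$z_i\Psi_i(z)-\alpha_i/N=g_i\big((L\zeta)_i+E_i\big),$$
where $E_i$ is admissible and vanishes to order 2. Therefore
$$\langle(L\zeta)_ih\rangle=-\frac{\langle z_i\partial_ih\rangle}{Ng_i}-\langle E_ih\rangle\qquad(i\neq j),\tag{13}$$
while $(L\zeta)_j=0$. The inverse $L^{-1}=I-R(I+RHR)^{-1}RH$ is bounded, by Lemma 2(b). We apply (13) three times.

First, $h=1$ gives $\langle\zeta\rangle=O(N^{-1})$.

Second, let $h$ be a quadratic monomial in $\zeta$. Then $\langle z_i\partial_ih\rangle=O(N^{-1})$ and $\langle E_ih\rangle=O(N^{-2})$. So all third moments of $\zeta$ are $O(N^{-2})$. Together with (12), this shows that an admissible function has mean $O(N^{-1})$ if it vanishes at $X$, and mean $O(N^{-2})$ if it vanishes to order 3.

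Third, $h=\zeta_l$ now gives $L\langle\zeta\zeta^{\mathrm T}\rangle=-R^2/N+O(N^{-2})$. Hence
$$N\langle\zeta\zeta^{\mathrm T}\rangle=-R(I+RHR)^{-1}R+O(N^{-1}).$$

Let $u\in g^\perp$ be a unit vector. Then $\Psi_u$ vanishes at $X$, and $\Psi_u^2-(Hu\cdot\zeta)^2$ vanishes to order 3. Also $\langle\Psi_{uu}\rangle=H[u]+O(N^{-1})$. So (10) and (11) yield the first estimate. The other two follow from (11), since $\Psi_u\Psi_i$ and $\Psi_i^2-g_i^2$ vanish at $X$.

## 6. Proof of the converse

We first express the test in terms of $Q$. Given $\beta$ with $k=|\beta|\le Nd-2$, put $\alpha_0=Nd-2-k$ and $\alpha=(\alpha_0,\beta)$. For $|\gamma|\le Nd$ we have
$$\partial_0^{\,Nd-|\gamma|}\partial^\gamma F^N=(Nd-|\gamma|)!\;\partial^\gamma f^N(0).$$
It follows that $B_\beta(f^N)$ is congruent, by a positive diagonal matrix, to the matrix $\tilde Q$ obtained from $Q$ by multiplying $Q_{00}$ by
$$\frac{k}{k+1}\cdot\frac{\alpha_0+1}{\alpha_0+2}=1-\frac{Nd}{(k+1)(\alpha_0+2)}.$$
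Put
$$p=X_0g_0,\qquad q=d-p=\sum_{i\ge1}X_ig_i,\qquad s=\frac{pq}{d\,g_0^2}.$$
By (8), $\alpha_0/N=p+O(1/N)$ and $k/N=q+O(1/N)$. So Lemma 3 gives
$$\tilde Q[u]=Q[u]-\frac{u_0^2}{s_N},\qquad 0<s_N=\frac{(k+1)(\alpha_0+2)}{Nd\,Q_{00}}=s+O(1/N).\tag{14}$$

The next lemma explains the weight $k/(k+1)$ in (1). The term $u_0^2/s$ equals the cost, in (9), of moving $u$ into the hyperplane $v_0=0$ on which the margin is measured.

**Lemma 4.** There are positive constants $C_0,C_1,c_0,\sigma_0$ with the following property. Suppose $\delta=\delta(f)\ge0$, $N\ge C$ and $C_0/N\le\sigma\le\sigma_0$. Then each $u\in g^\perp$ has an associated vector $v$, with $|v|^2+u_0^2$ between $c|u|^2$ and $C|u|^2$, such that
$$\tilde Q[u]\le(C_1\sigma-\delta)|v|^2-c_0\sigma u_0^2+C|u|^2/N.\tag{15}$$

*Proof.* If $q>0$, let $b=e_0-(g_0/q)(0,X_1,\dots,X_n)$. If $q=0$, let $b=e_0-(g_0/g_1)e_1$. In both cases $b_0=1$, $g\cdot b=0$ and $|b|\le C$. When $s>0$, the vector $b$ is allowed in (9), and
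$$\|b\|^2=g_0^2(1/p+1/q)=1/s.$$
Write $u=v+u_0b$. Then $v_0=0$ and $g\cdot v=0$, so $H[v]\le-\delta|v|^2$.

Choose $C_0$ so that $s_N\le s+\sigma$. Put
$$r=\frac{\sigma u_0}{s+\sigma},\qquad w=-\frac{s\,u_0}{s+\sigma}\,b .$$
Then $u+w=v+rb$, and $w=0$ if $s=0$. By (9),
$$K[u]-\frac{u_0^2}{s_N}\le H[v+rb]+\frac{s\,u_0^2}{(s+\sigma)^2}-\frac{u_0^2}{s+\sigma}=H[v+rb]-\frac{r^2}{\sigma}.$$
If $\sigma_0$ is small enough, then
$$H[v+rb]\le-\delta|v|^2+C|v||r|+Cr^2\le(C_1\sigma-\delta)|v|^2+\frac{r^2}{2\sigma}.$$
Since $s+\sigma\le C$, we have $r^2/(2\sigma)\ge c_0\sigma u_0^2$. Lemma 3 and (14) now give (15).

**Theorem 2.** Let $f$ be a polynomial of degree $d\ge2$ in $n\ge2$ variables with positive coefficients. The following are equivalent:

(i) $-\tilde f$ is pseudo-convex on $E^n_+$ for every $\tilde f$ of degree $d$ with coefficients sufficiently close to those of $f$;

(ii) $\delta(f)>0$;

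(iii) $f^N$ passes the test nondegenerately for all large $N$;

(iv) $f^N$ passes the test nondegenerately for some $N$.

When they hold, every $N\ge C(n,d,\kappa)/\delta(f)$ works in (iii).

*Proof.* Assume (ii), and recall that $\delta\le C$. Take $\sigma=c_1\delta$, with $c_1$ so small that $\sigma\le\sigma_0$ and $C_1\sigma\le\delta/2$. For $N\ge C/\delta$, Lemma 4 applies to every $\beta$ and gives
$$\tilde Q[u]\le(-c\delta+C/N)|u|^2\qquad(u\in g^\perp).$$
After the constant in $N\ge C/\delta$ is enlarged, $\tilde Q$ is negative definite on $g^\perp$. As $\tilde Q_{11}>0$, it has $n$ negative eigenvalues and one positive eigenvalue. This proves (iii) with the stated bound, and (iv) follows.

For fixed $N$, passing nondegenerately is an open condition on $f$. So (iv) implies (i) by Theorem 1.

Assume (i). By (6), $\delta\ge0$ near $f$. Suppose $\delta(f)=0$, with the minimum attained at $(X,v)$. By (2), $v$ is not parallel to $X$. Choose a linear form $\ell$ with $\ell(X)=0$ and $\ell(v)=1$. Adding $t\ell^2(\sum X_i)^{d-2}$ to $F$, with $t>0$ small, preserves the value and gradient at $X$ and increases $H[v]$. The margin becomes negative, a contradiction. Hence (ii) holds.

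To cover the case $\delta=0$, let $B^\varepsilon_\beta$ be $B_\beta$ with its $n$ non-border diagonal entries multiplied by $1-\varepsilon$.

**Theorem 3.** Let $f$ be as in Theorem 2.

(a) If $-f$ is pseudo-convex on $E^n_+$, $N\ge C$ and $C/N^2\le\varepsilon<1$, then $B^\varepsilon_\beta(f^N)$ has exactly one positive eigenvalue for every $|\beta|\le Nd-2$.

(b) If $-f$ is not pseudo-convex on $E^n_+$ and $0\le\varepsilon_N=o(1/N)$, then for every large $N$ one of the matrices $B^{\varepsilon_N}_\beta(f^N)$ has at least two positive eigenvalues.

*Proof.* The modification commutes with diagonal congruence. It subtracts $\varepsilon\sum_{i\ge1}Q_{ii}u_i^2$ from $\tilde Q[u]$. On $g^\perp$ we have $|u_0|\le C|(u_1,\dots,u_n)|$, so there the amount subtracted lies between $c\varepsilon N|u|^2$ and $C\varepsilon N|u|^2$.

(a) Lemma 4 with $\sigma=C_0/N$ gives $\tilde Q[u]\le C|u|^2/N$ on $g^\perp$. So the modified matrix is negative definite on $g^\perp$ when $\varepsilon\ge C/N^2$. It still has a positive diagonal entry.

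(b) Here constants may depend on $f$. By (6) and continuity, there are a point $X^*$ in the relative interior of $\Delta$ and a vector $v^*$ such that, at $X^*$,
$$v_0^*=0,\qquad g\cdot v^*=0,\qquad H[v^*]>0.$$
Choose $\alpha$ so that $\alpha_i/N$ tends to the value of $X_ig_i$ at $X^*$. The saddle points then tend to $X^*$. At these points choose $v\to v^*$ with $v_0=0$ and $g\cdot v=0$, and put
$$w_i=-(X_i/g_i)(Hv)_i,\qquad u=v-w.$$
By (2), $g\cdot w=0$, and hence $g\cdot u=0$. The vector $w$ is a stationary point of the convex quadratic function minimized in (9). Therefore
$$K[u]=H[v]+\|w\|^2.$$
Since $w_0=-u_0$ and $\sum_{i\ge1}g_iw_i=g_0u_0$, the Cauchy–Schwarz inequality gives
$$\|w\|^2\ge g_0^2u_0^2(1/p+1/q)=u_0^2/s.$$
Now $s$ stays away from $0$ and $u$ stays bounded. By Lemma 3 and (14), the modified form has a value at least $H[v^*]-o(1)$ at $u$. Its value at $e_1$ is at least $cN$, and its mixed term in $u$ and $e_1$ is $O(1)$. So for large $N$ it is positive definite on the plane spanned by $u$ and $e_1$.

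Taking $\varepsilon_N=N^{-3/2}$, we obtain the

**Corollary.** For $f$ as in Theorem 2, the function $-f$ is pseudo-convex on $E^n_+$ if and only if, for all large $N$, the matrices $-B_\beta^{\varepsilon_N}(f^N)$ with $|\beta|\le Nd-2$ are merely positive subdefinite.

Pseudo-convexity guarantees that Kuhn–Tucker points are global minima in any linearly constrained program on the orthant. By Theorem 2, every stably pseudo-convex objective with negative coefficients has a finite certificate of this property, made up of matrices of the kind introduced by Martos.

## 7. Homogeneous polynomials

For a form $F$ with positive coefficients, put
$$\delta_0(F)=\min\{-H[u]\mid X\in\Delta,\ |u|=1,\ g\cdot u=0\}.$$
By (2), $\delta_0(F)>0$ means that the Hessian of $\log F$ is negative definite on $E^{n+1}_+\setminus0$. This is what we mean by *strictly log-concave*. Likewise, $\delta_0(F)\ge0$ means that $F$ is log-concave there.

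**Theorem 4.** Let $F$ be a form of degree $d\ge2$ in at least two variables with positive coefficients. Some power of $F$ is strictly Lorentzian if and only if $F$ is strictly log-concave. In that case $F^N$ is strictly Lorentzian for all $N\ge C(n,d,\kappa)/\delta_0(F)$.

*Proof.* Taking $w=0$ in (9) and applying Lemma 3 gives
$$Q[u]\le(-\delta_0+C/N)|u|^2\qquad(u\in g^\perp).$$
If $\delta_0>0$ and $N\ge C/\delta_0$, each $Q$ therefore has $n$ negative eigenvalues. It also has a positive one.

Conversely, suppose $F^N$ is strictly Lorentzian. The same then holds for all forms near $F$, so by (7) we have $\delta_0\ge0$ near $F$. The perturbation used at the end of the proof of Theorem 2 excludes $\delta_0(F)=0$.

**Corollary.** A nonzero form of degree $d\ge2$ in at least two variables, with nonnegative coefficients, is log-concave on the open orthant if and only if it is a limit of forms of degree $d$ that have positive coefficients and a strictly Lorentzian power.

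*Proof.* Such limits are log-concave by (7). Conversely, let $F$ be log-concave, and let $A$ be an invertible matrix with positive entries, close to $I$. For small $t>0$ the form
$$G(X)=F(AX)-t\sum_i(AX)_i^d$$
has positive coefficients.

For $X\in\Delta$, the Hessian of $F(AX)$ has at most one positive eigenvalue, and the Hessian of the subtracted term is positive definite. So $\nabla^2G$ has $n$ negative eigenvalues. Since $\nabla^2G[X]>0$, it is negative definite on the hyperplane conjugate to $X$. By Euler's identity, that hyperplane is $\nabla G(X)^\perp$. Thus $\delta_0(G)>0$, and Theorem 4 applies. Finally, let $t\to0$ and $A\to I$.

## 8. An example

For small $\eta\ge0$, the polynomial
$$f_\eta=(1+x_1+x_2)^4-\eta(x_1-x_2)^2(1+x_1+x_2)^2-\tfrac12(x_1-x_2)^4$$
has positive coefficients, with $\kappa$ bounded independently of $\eta$.

**Theorem 5.** The function $-f_0$ is pseudo-convex on $E^2_+$, but no power of $f_0$ passes the test. For small $\eta>0$ we have $\delta(f_\eta)\ge c\eta$, and $f_\eta^N$ fails the test for every $N\le c/\eta$. Thus the order $1/\delta$ in Theorem 2 cannot be improved.

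*Proof.* Put $Y=X_0+X_1+X_2$ and $Z=X_1-X_2$. Then $F^{1/4}=Y\chi(Z/Y)$, where
$$\chi(t)=(1-\eta t^2-t^4/2)^{1/4},\qquad \chi''(t)\le-c(\eta+t^2)\quad(|t|\le1).$$
On $\Delta$ we have $Y=1$ and $t=Z$. Let $v_0=0$ and $g\cdot v=0$, and put $\xi=(v_1-v_2)-t(v_1+v_2)$. The condition $g\cdot v=0$ reads $\chi\,(v_1+v_2)+\chi'\xi=0$, so $|v|\le C|\xi|$. Also
$$H[v]=4\chi''\xi^2/\chi .$$
Hence $\delta(f_\eta)\ge c\eta$, and $-f_0$ is pseudo-convex by (6).

For $\eta=0$ and $v\ne0$, the number $H[v]$ vanishes exactly when $x_1=x_2$. The rank in Theorem 1 is therefore not constant, and no power of $f_0$ passes. Failure is an open condition. So for any fixed $N_1$, the powers $f_\eta^N$ with $N\le N_1$ all fail when $\eta$ is small.

For larger $N$, take $\beta=(2N-1,2N-1)$. The non-border block of $B_\beta(f_\eta^N)$ has the form $\begin{bmatrix}a&b\\b&a\end{bmatrix}$ with $a,b>0$, and it is positive definite if $a>b$.

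At $(x_1,x_2)=(e^{\mathrm it},e^{-\mathrm it})$, the leading form of $f_\eta$ equals $16\rho(t)$, where
$$\rho=\cos^4t+\eta\sin^2t\cos^2t-\tfrac12\sin^4t .$$
By Cauchy's formula, $a-b$ is a positive multiple of
$$\int_{-\pi/2}^{\pi/2}\rho^N\big(1-(4N+2)\sin^2t\big)\,dt=2N\int_{-\pi/2}^{\pi/2}\rho^{N-1}\big(\sin^4t-\eta\sin^2t\cos^2t\big)\,dt .$$
The equality follows by integrating the derivative of $\rho^N\sin t\cos t$.

On this interval, $|\rho|\le e^{-ct^2}$ and $\rho\ge\max(1-Ct^2,-\frac12)$. The integral on the right is therefore at least
$$cN^{-5/2}-\pi2^{1-N}-C\eta N^{-3/2}.$$
For suitable constants $N_1$ and $c'$, this is positive whenever $N_1\le N\le c'/\eta$. The matrix $B_\beta(f_\eta^N)$ then has two positive eigenvalues, and the test fails.
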